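# Iterated Equal-Weighted Forecast Combination in Approximate Factor Models of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging $N$ one-predictor forecasts generally loses information relative to one regression on all $N$ predictors. We study what happens when the average is fed back, so that each small regression is re-run with the earlier averages as extra regressors. This is the equal-weight version of partial least squares (PLS). Suppose the predictors have $r$ factors with arbitrary loadings, and idiosyncratic components whose variance shares are bounded below and whose correlation matrix has bounded eigenvalues. We prove that once the number of rounds $k$ exceeds a constant multiple of $r+1$, the excess mean squared error over the full regression is $O(|\alpha|^2/k)$, where $\alpha$ is the vector of standardized coefficients. The constants depend neither on $N$ nor on the strength of the factors, and $r$ rounds can be necessary. For $T$ independent Gaussian observations, bounded $|\alpha|$, and a fresh block of data in each round, the method is consistent out of sample whenever $|\alpha|^4N/T\to0$. Over the same class of models, no method is uniformly consistent when this condition fails.

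*JEL classification:* C22, C38, C53

*Key words:* forecast combination, partial least squares, weak factors, information aggregation

## 1 Introduction

A forecaster with many predictors can pool the data or pool forecasts. Principal components (PC) regression and Bayesian ridge regression pool the data, and both have a large-panel theory (Stock and Watson (2002), De Mol *et al.* (2008)). Forecast combination, which goes back to Bates and Granger (1969), fits many small models and averages their forecasts. It often does well in practice. Yet combining forecasts is not the same as combining the information behind them (Granger (1989)), and the loss can be large.

Groen and Kapetanios (2009) look for a method that works whether factors are strong, weak or absent, and they propose PLS. Building on Garthwaite (1994), they observe that forecast combination is the first step of a PLS algorithm with equal weights. They suggest that their results on PLS therefore explain why combinations work. Those results cover two extremes, a dominant factor structure and a covariance matrix close to the identity. They also concern the usual PLS weights, and so leave open what the equal-weight algorithm does after its first step.

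The later steps have a simple meaning. The average forecast is published, each small regression is re-estimated with that average as an extra regressor, and the new forecasts are averaged again. We ask whether this process recovers the information in the whole panel, and whether the number of rounds must grow with the panel.

We give three results. They assume an approximate factor model with $r$ factors, idiosyncratic variance shares of at least $1/\kappa$, and idiosyncratic correlation eigenvalues of at most $\tau$. The loadings and the target are unrestricted.

1. After $k\ge C(r+1)(1+\log\kappa)$ rounds, the excess mean squared error is at most $C\tau|\alpha|^2/k$, where $\alpha$ holds the standardized coefficients of the full regression. The bound is the same for every $N$ and every factor strength (Theorem 1).
2. For independent Gaussian data, a version that uses a fresh block of observations in each round obeys an out-of-sample bound of this form, with added estimation terms. There is no restriction on $N$ (Theorem 2).
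3. For such data, with $r,\kappa,\tau$ fixed and $|\alpha|$ bounded, this version is uniformly consistent exactly when some method is, namely when $|\alpha|^4N/T\to0$ (Theorem 3).

Several literatures are close. Ordinary PLS is a Krylov subspace method (Helland (1988)), and its large-panel theory includes Kelly and Pruitt (2015) for strong factors. The equal-weight algorithm re-standardizes the predictors in every round, so Krylov arguments do not apply to it. It is a conjugate gradient method with a changing preconditioner, and such methods can be as slow as steepest descent (Knyazev and Lashuk (2007)). That rate deteriorates with $N$ when factors are strong.

Economic theory has long studied agents who revise their beliefs after hearing each other's forecasts or a public summary of them (Geanakoplos and Polemarchakis (1982), McKelvey and Page (1986)). Kearns *et al.* (2025) give rates for least squares learners who pass predictions along a network. Bateni *et al.* (2026a,b) and Pal (2026) sharpen those rates and study network design. This work allows arbitrary covariances, for which the number of stages needed can grow with the number of predictors. We show that under a factor structure it does not, even though only a simple average is circulated.

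Finally, Giglio *et al.* (2023) show that standard PC and PLS forecasts need $N/(Td)\to0$ in a one-factor model of strength $d$. Our condition becomes $N/(Td^2)\to0$ in that model. Corrected factor methods can also improve on the standard ones (see, e.g., Zhao (2026)). What is new here is that averaging one-predictor regressions reaches the limit, without ever estimating a factor model.

Section 2 describes the methods. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Methods for Data-Rich Forecasting

Let $y$ be the target and $x=(x_1\cdots x_N)'$ the predictors. All have mean zero and are scaled to have unit variance. Write $\langle a,b\rangle=E(ab)$ and $\|a\|^2=\langle a,a\rangle$, and let $|\cdot|$ be the Euclidean norm. Throughout, $C$ and $C_0$ are absolute constants unless stated otherwise, and $C$ may change from line to line.

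### Pooled Regression

Let $\mathcal X$ be the linear span of the predictors and $y^*$ the projection of $y$ on $\mathcal X$. We judge a forecast $z\in\mathcal X$ by its excess mean squared error

$$
L(z)=\|y-z\|^2-\|y-y^*\|^2=\|y^*-z\|^2 .
$$

PC regression, ridge regression and PLS all approximate $y^*$ by using the joint second moments of the predictors.

### Forecast Combination

The simplest combination regresses $y$ on each $x_i$ separately and averages the $N$ fits. Capistrán and Timmermann (2009) then regress $y$ on this average. Their method is the case $k=1$ of the following algorithm.

**Algorithm 1**

1. Set $H_0=\{0\}$ and $j=0$.
2. For each $i$, project $y$ on $x_i$ and $H_j$. Let $\bar y_j$ be the equal-weighted average of the $N$ fits.
3. Let $H_{j+1}$ be the span of $\bar y_0,\dots,\bar y_j$.
4. If $j+1<k$, increase $j$ by one and return to step 2. Otherwise report the projection of $y$ on $H_k$.

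Let $P_j$ be the projection on $H_j$, and define

$$
u_j=y^*-P_jy,\qquad L_j=\|u_j\|^2,\qquad v_{ij}=x_i-P_jx_i,\qquad D_{ij}=\|v_{ij}\|^2 .
$$

The sequence $L_j$ is nonincreasing and at most one. By the Frisch–Waugh theorem,

$$
\bar y_j=P_jy+\frac1N\sum_{i=1}^N\frac{\langle x_i,u_j\rangle}{D_{ij}}\,v_{ij},\tag{1}
$$

where terms with $D_{ij}=0$ are omitted. Thus Algorithm 1 is Algorithm 2 of Groen and Kapetanios (2009) with weights $1/N$. Replacing the denominators in (1) by one gives ordinary PLS. The forecasts of Algorithm 1 do not depend on the units of the predictors, so our standardization is only a convention.

## 3 Iterated Forecast Combination

### 3.1 Methodology and Theory

We need one assumption on the predictors.

**Assumption 1** *There are $r\ge0$ factors $F$ and an $r\times N$ matrix $\Lambda$ such that $x=\Lambda'F+e$. With $\psi_i=\|e_i\|^2$, there are $\kappa,\tau\ge1$ such that*

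$$
\psi_i\ge1/\kappa\ \text{ for all }i,\qquad \|a'e\|^2\le\tau\sum_{i=1}^N a_i^2\psi_i\ \text{ for all }a\in\mathbb R^N .
$$

**Remark 1** *The second condition says that the idiosyncratic correlation matrix has no eigenvalue above $\tau$, as in Chamberlain and Rothschild (1983). Nothing is assumed about $\Lambda$. The factors may be pervasive, confined to a few series, vanishingly weak, or of different strengths. The target need not depend on the predictors through the factors alone.*

Define

$$
k_0=\lceil C_0(r+1)(1+\log\kappa)\rceil ,
$$

where $C_0$ is the constant fixed in Appendix A.

**Theorem 1** *Let Assumption 1 hold and run Algorithm 1.*

*(a) For every $k\ge k_0$ and every $\alpha\in\mathbb R^N$,*

$$
L_k\le 2L(\alpha'x)+\frac{C\tau|\alpha|^2}{k}.\tag{2}
$$

*(b) If also $E(xx')\succeq I/\omega$, then for every integer $\ell\ge1$ we have $L_k\le2^{-\ell}$ as soon as $k\ge k_0\ell+C\tau\omega\ell^2$.*

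**Proof:** See Appendix A.

When $\alpha$ is the pooled coefficient vector, the first term in (2) vanishes. Groen and Kapetanios (2009) take coefficients of order $N^{-1/2}$, so that $|\alpha|$ is bounded. Any given accuracy is then reached in a bounded number of rounds, and the covariance matrix need not be near the identity.

In an exact factor model, where the $e_i$ are uncorrelated with each other and with $F$, one can take $\tau=1$ and $\omega=\kappa$. Part (b) then gives a number of rounds that depends only on $r$, $\kappa$ and the accuracy, for every target.

The proof uses only the geometry of the inner product. Theorem 1 therefore also describes the in-sample fit on any data set whose sample moments satisfy Assumption 1.

The idea is as follows. In each round the small regressions produce a vector of slopes. The residual variances $D_{ij}$ can only fall, and this makes the slope vectors behave like an orthogonal system. Consequently, if the error stays large, most rounds must have large slopes. Large slopes that fail to reduce the error must point almost along the loadings. An orthogonal system has little room in an $r$-dimensional space, so this can happen only $O(r(1+\log\kappa))$ times.

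**Remark 2** *The threshold $k_0$ is of the right order in $r$. Take independent standard normal factors, set $F_{r+1}=0$ and $y=F_1$, and form $r$ groups of $n$ predictors. Before standardization, each member of group $g$ equals $F_g-F_{g+1}$ plus its own independent standard normal noise. Then $\kappa=3$ and $\tau=1$. The sum of the group averages has $L\le r/n$ and $|\alpha|^2\le3r/n$.*

*By induction, $H_k$ lies in the span of groups $1,\dots,k$, because groups beyond $k+1$ are uncorrelated with both $y$ and that span. Hence $L_k\ge1/(k+1)-r/n$ for $k<r$, and (2) fails for large $n$. No other combination weights would help.*

**Remark 3** *The factor $1/k$ in (2) cannot be replaced by anything of smaller order than $1/k^2$. Take $r=0$, $N=2k+1$, $x_i=(z_i-z_{i+1})/\sqrt2$ and $y=z_1$, with independent standard normal $z_i$. Then $\kappa=1$ and $\tau=2$. The same induction gives $L_k\ge1/(2k+2)$, while the pooled coefficients $\alpha_i=\sqrt2\,(1-i/(N+1))$ satisfy $|\alpha|^2\le4(k+1)/3$. Chains of this kind are standard in optimization and also appear in Kearns et al. (2025).*

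### 3.2 Out-of-Sample Forecasting

We now let the regressions be estimated, in a setting where $N$ may be far larger than $T$.

**Algorithm 2**

1. Split the $T$ observations into blocks $0,\dots,k$, each of length $n=\lfloor T/(k+1)\rfloor$.
2. For $j=0,\dots,k-1$, use block $j$ to regress $y$ by OLS on $x_i,\bar y_0,\dots,\bar y_{j-1}$, separately for each $i$. Let $\bar y_j$ be the average of the $N$ fitted linear functions of $x$.
3. Use block $k$ to regress $y$ on $\bar y_0,\dots,\bar y_{k-1}$. Report the fitted function $\hat y$.

The regressions have no intercept, and redundant regressors are dropped. None has more than $k$ coefficients. The quantity $L(\hat y)$ is the excess mean squared error on a new independent observation.

**Assumption 2** *The vectors $(y_t,x_t,F_t)$ are independent and identically distributed, zero-mean Gaussian.*

**Theorem 2** *Let Assumptions 1 and 2 hold, with $k\ge k_0$ and $T\ge(k+1)(2k+10)$. Then for every $N$ and every $\alpha\in\mathbb R^N$,*

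$$
E\,L(\hat y)\le2L(\alpha'x)+C\left\{\frac{\tau|\alpha|^2}{k}+k\left(\frac{\tau|\alpha|^4N}{T}\right)^{1/4}+\frac{\tau k^3}{\sqrt T}\right\}.\tag{3}
$$

**Proof:** See Appendix B.

The number of predictors enters only through $|\alpha|^4N/T$. The next result shows that this is the right quantity. Fix $r\ge1$, $\tau\ge1$ and $\kappa\ge2$. Let $\mathcal P(N,B)$ be the set of distributions that satisfy Assumptions 1 and 2 with these constants and have $y^*=\alpha'x$ for some $\alpha$ with $|\alpha|^2\le B$.

**Theorem 3** *Let $T\to\infty$, let $N=N_T$ be arbitrary, and let $B=B_T>0$ be bounded.*

*(a) If $B^2N/T\to0$, then Algorithm 2 with $k=k_0+\lfloor(T/N)^{1/8}\rfloor$ satisfies*

$$
\sup_{\mathcal P(N,B)}E\,L(\hat y)\to0 .
$$

*(b) If $B^2N/T$ does not tend to zero, then no forecast, linear or otherwise, has an excess mean squared error that tends to zero uniformly over $\mathcal P(N,B)$.*

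**Proof:** See Appendix C.

The rule for $k$ needs upper bounds on $r$ and $\kappa$. It does not need $B$, $\tau$ or the strength of the factors. For Gaussian time series with geometrically decaying dependence, the sufficient condition changes by at most a logarithm.

**Corollary 1** *Let $(y_t,x_t)$ be a stationary Gaussian process whose distribution at each date belongs to $\mathcal P(N,B)$, with $B$ bounded. Suppose every linear combination of $(y_t,x_t)$ has correlation at most $A\rho^h$ with every linear combination of the data dated $t-h$ or earlier, for fixed $A$ and $\rho\in(0,1)$. Keep every $h$-th observation, with $h=\lceil\log(NT)/\log(1/\rho)\rceil$, and apply the procedure of Theorem 3(a) to this subsample. If $(1+B^2N)\log(NT)/T\to0$, then $L(\hat y)\to0$ in probability.*

**Proof:** See Appendix C.

### 3.3 Linking Combinations to Other Data-Rich Methods

*Factor methods.* Suppose $y=\gamma'F+\epsilon$, where $E(FF')=I$ and $F$, $e$ and $\epsilon$ are mutually uncorrelated. Suppose also that $\Lambda\Lambda'\succeq dI$, so that $d$ measures factor strength. The vector $\alpha=\Lambda'(\Lambda\Lambda')^{-1}\gamma$ has $|\alpha|^2\le1/d$ and $L(\alpha'x)\le\tau/d$. Theorem 1 then gives $L_{k_0}\le C\tau/d$.

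Under Assumption 2, with $r,\kappa,\tau$ fixed, Theorem 2 gives consistency in $k_0$ rounds whenever $T,d\to\infty$ and $N/(Td^2)\to0$. For example, if $N=T^2$, it suffices that $d$ grow faster than $\sqrt T$. The condition $N/(Td)\to0$ for standard PC and PLS would require $d$ to grow faster than $T$. Our proof obtains this gain from the fresh blocks, and we do not claim it when one sample is reused in every round.

*Bayesian regression.* The right side of (2) is twice a ridge criterion with a penalty of order $\tau/k$. So $k\ge k_0$ rounds of averaging come within a factor of two of the minimized criterion.

*PLS.* The proof of Theorem 1 goes through when $D_{ij}$ in (1) is replaced by any positive $M_{ij}\in[D_{ij},1]$ that is nonincreasing in $j$. The theorem thus covers a range of Garthwaite's weighting schemes, with equal weights at one end and ordinary PLS at the other.

## 4 Conclusions

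Under Assumption 1, equal-weighted averaging with feedback recovers the pooled regression. For given $r$, $\kappa$, $\tau$, $|\alpha|$ and accuracy, the number of rounds is bounded independently of the size of the panel and the strength of its factors. For independent Gaussian data and bounded coefficients, the split-sample version is uniformly consistent whenever any method is. This supplies the theory for forecast combination that the PLS interpretation of Groen and Kapetanios (2009) suggested.

Some questions remain open. The worst-case rate in the number of rounds lies between $1/k$ and $1/k^2$, and we do not know whether $\log\kappa$ is needed in $k_0$. The exponents in (3) are not claimed to be optimal. Our absolute constants are large, so the results are not a guide to choosing $k$ in small samples. We report no simulations or empirical results.

## References

Bateni, M., Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam, 2026a, Optimal Rates for Agentic Networked Information Aggregation, arXiv:2609.05318.

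Bateni, M., Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz and S. Taherijam, 2026b, Optimal Networks for Agentic Information Aggregation, arXiv:2609.35537.

Bates, J. M. and C. W. J. Granger, 1969, The Combination of Forecasts, *Operational Research Quarterly* **20**, 451–468.

Capistrán, C. and A. Timmermann, 2009, Forecast Combination With Entry and Exit of Experts, *Journal of Business & Economic Statistics* **27**, 428–440.

Chamberlain, G. and M. Rothschild, 1983, Arbitrage, Factor Structure, and Mean-Variance Analysis on Large Asset Markets, *Econometrica* **51**, 1281–1304.

De Mol, C., D. Giannone and L. Reichlin, 2008, Forecasting Using a Large Number of Predictors: Is Bayesian Shrinkage a Valid Alternative to Principal Components?, *Journal of Econometrics* **146**, 318–328.

Garthwaite, P. H., 1994, An Interpretation of Partial Least Squares, *Journal of the American Statistical Association* **89**, 122–127.

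Geanakoplos, J. and H. Polemarchakis, 1982, We Can't Disagree Forever, *Journal of Economic Theory* **28**, 192–200.

Giglio, S., D. Xiu and D. Zhang, 2023, Prediction When Factors Are Weak, *mimeo*.

Granger, C. W. J., 1989, Combining Forecasts: Twenty Years Later, *Journal of Forecasting* **8**, 167–173.

Groen, J. J. J. and G. Kapetanios, 2009, Revisiting Useful Approaches to Data-Rich Macroeconomic Forecasting, *Staff Report 327* (revised), Federal Reserve Bank of New York.

Helland, I. S., 1988, On the Structure of Partial Least Squares Regression, *Communications in Statistics - Simulation and Computation* **17**, 581–607.

Judge, G. G. and M. E. Bock, 1978, *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*, North-Holland.

Kearns, M., A. Roth and E. Ryu, 2025, Networked Information Aggregation via Machine Learning, arXiv:2507.09683.

Kelly, B. and S. Pruitt, 2015, The Three-Pass Regression Filter: A New Approach to Forecasting Using Many Predictors, *Journal of Econometrics* **186**, 294–316.

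Knyazev, A. V. and I. Lashuk, 2007, Steepest Descent and Conjugate Gradient Methods with Variable Preconditioning, *SIAM Journal on Matrix Analysis and Applications* **29**, 1267–1280.

Lai, T. L. and C. Z. Wei, 1982, Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems, *Annals of Statistics* **10**, 154–166.

McKelvey, R. D. and T. Page, 1986, Common Knowledge, Consensus, and Aggregate Information, *Econometrica* **54**, 109–127.

Nemirovski, A. S. and D. B. Yudin, 1983, *Problem Complexity and Method Efficiency in Optimization*, Wiley.

Pal, A., 2026, Optimal Lower Bounds for Networked Information Aggregation, arXiv:2608.15472.

Stock, J. H. and M. W. Watson, 2002, Forecasting Using Principal Components from a Large Number of Predictors, *Journal of the American Statistical Association* **97**, 1167–1179.

Zhao, P., 2026, De-floored Principal Component Regression: When Rank Selection Alone Is Insufficient for Prediction, arXiv:2607.16638.

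# Appendices

## A Proof of Theorem 1

We prove a version that tolerates errors, since Theorem 2 needs it. Indices $j$ and $l$ run over $s,\dots,k-1$, and $m=k-s$.

The first lemma adapts the potential argument for conjugate gradients (Nemirovski and Yudin (1983)) to a decreasing metric. The second uses the log-determinant device familiar from recursive least squares (Lai and Wei (1982)).

**Lemma A.1** *Let $M_s\succeq\dots\succeq M_{k-1}$ be positive definite. Let $c_j$ be nonzero vectors and put $G_j=c_j'M_j^{-1}c_j$. Suppose that $|c_j'M_j^{-1}c_l|\le\eta$ for $j<l$, and that $G_j\ge2m\eta$ for all $j$. Then for every $l$ and $w$,*

$$
\sum_{j\ge l}\frac{(w'c_j)^2}{G_j}\le2\,w'M_lw.\tag{A.1}
$$

**Proof:** Put $a_j=w'c_j/G_j$, $w_l=w$ and $w_{j+1}=w_j-a_jM_j^{-1}c_j$. Then $|w_j'c_j-a_jG_j|\le\eta\sum_{l\le i<j}|a_i|$, so

$$
w_{j+1}'M_jw_{j+1}\le w_j'M_jw_j-a_j^2G_j+2\eta|a_j|\sum_{l\le i<j}|a_i| .
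$$

Sum over $j\ge l$ and use $M_{j+1}\preceq M_j$. This gives

$$
\sum_j a_j^2G_j\le w'M_lw+\eta m\sum_j a_j^2\le w'M_lw+\tfrac12\sum_j a_j^2G_j .\qquad\blacksquare
$$

**Lemma A.2** *Let $M_s\succeq\dots\succeq M_{k-1}\succeq M_s/\bar\kappa$ be positive definite. Let the vectors $\gamma_j$ lie in a subspace of dimension at most $r$, and suppose $\sum_{j\ge l}\gamma_j\gamma_j'\preceq bM_l$ for every $l$. Then*

$$
\sum_j\gamma_j'M_j^{-1}\gamma_j\le br(1+\log\bar\kappa).
$$

**Proof:** There is nothing to prove if the subspace is zero. Otherwise write $\gamma_j=\Gamma a_j$, where $\Gamma$ has full column rank at most $r$. Put $Q_l=\Gamma'M_l^{-1}\Gamma$ and $S_l=\sum_{j\ge l}a_ja_j'$. Multiplying the hypothesis by $\Gamma'M_l^{-1}$ on the left and its transpose on the right gives $S_l\preceq bQ_l^{-1}$. The $Q_l$ increase, so summation by parts yields

$$
\sum_ja_j'Q_ja_j=\operatorname{tr}(Q_sS_s)+\sum_{j>s}\operatorname{tr}\{(Q_j-Q_{j-1})S_j\}
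\le br+b\sum_{j>s}\operatorname{tr}(I-Q_{j-1}Q_j^{-1}).
$$

Since $1-t\le-\log t$, the last sum is at most $\log(\det Q_{k-1}/\det Q_s)\le r\log\bar\kappa$. $\blacksquare$

The second part of Assumption 1 is equivalent to

$$
\sum_{i=1}^N\frac{\langle e_i,z\rangle^2}{\psi_i}\le\tau\|z\|^2\quad\text{for all }z.\tag{A.2}
$$

It implies that a small subspace can nearly reveal only a few predictors.

**Lemma A.3** *If $H$ has dimension at most $k$, then at most $2\tau(k+r)$ predictors have squared distance less than $\psi_i/2$ from $H$.*

**Proof:** Let $\Pi$ project on the span of $H$ and the factors. The squared distance of $x_i$ from $H$ is at least $\psi_i-\|\Pi e_i\|^2$. So each such predictor has $\|\Pi e_i\|^2/\psi_i>1/2$. Summing (A.2) over an orthonormal basis of the range of $\Pi$ gives $\sum_i\|\Pi e_i\|^2/\psi_i\le\tau(k+r)$. $\blacksquare$

**Proposition A.1** *Let Assumption 1 hold and let $m=k-s\ge k_0$. Let $H_s\subseteq\dots\subseteq H_k\subseteq\mathcal X$ be any subspaces with $\dim H_k\le k$, and define $u_j$, $L_j$, $v_{ij}$ and $D_{ij}$ from them as in Section 2. Suppose there are $\tilde u_j\in\mathcal X$ orthogonal to $H_j$, and positive diagonal matrices $M_j=\operatorname{diag}(M_{ij})$, with the following properties, where $c_j=(\langle x_i,\tilde u_j\rangle)_{i\le N}$:*

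1. $\|\tilde u_j-u_j\|\le\xi$;
2. $D_{ij}\le M_{ij}\le4$, *and $M_{ij}$ is nonincreasing in $j$;*
3. $|c_j'M_j^{-1}c_l|\le\eta$ *for $j<l$.*

*Then for every $\alpha\in\mathbb R^N$ and $z\in H_s$,*

$$
L_k\le2L(\alpha'x+z)+C\left\{\frac{\tau k|\alpha|^2}{m^2}+|\alpha|\sqrt{m\eta}+m\xi\right\}.
$$

**Proof:** Write $\theta=\tau k$, $\Phi=|\alpha|^2$, $h=\alpha'x+z$ and $G_j=c_j'M_j^{-1}c_j$. Let $K$ be a large absolute constant; $K=2^{25}$ suffices. Suppose, for a contradiction, that

$$
L_k>2L(h)+K\left\{\theta\Phi/m^2+\sqrt{m\eta\Phi}+m\xi\right\}.\tag{A.3}
$$

As $L_k\le1$, this forces $\xi\le1/m$ and $\|h\|\le2$.

*Step 1: basic inequalities.* We have $\langle y^*,u_j\rangle=L_j$ and $L(h)<L_j/2$. Therefore

$$
\alpha'c_j=\langle h,\tilde u_j\rangle\ge L_j-\sqrt{L(h)L_j}-2\xi\ge L_j/4 .
$$

In particular $\Phi>0$. The Cauchy–Schwarz inequality and $M_j\preceq4I$ give

$$
G_j\ge L_j^2/(64\Phi).\tag{A.4}
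$$

By (A.3), $L_k^2\ge K^2m\eta\Phi$ and $L_k^2\ge K^2\theta\Phi\xi/m\ge K^2\theta\Phi\xi^2$. Hence

$$
G_j\ge2m\eta,\qquad G_j\ge2048\,\theta\xi^2 .\tag{A.5}
$$

So Lemma A.1 applies. Taking $w=\alpha$ in (A.1) yields

$$
\sum_jL_j^2/G_j\le128\,\Phi .\tag{A.6}
$$

*Step 2: sorting the rounds.* Put $g_0=mL_k^2/(512\Phi)$. By (A.3),

$$
g_0\ge K^2\theta^2\Phi/(512\,m^3).\tag{A.7}
$$

Call round $j$ *low* if $G_j<g_0$. By (A.6) there are at most $m/4$ low rounds. Call any other round *high* if $G_j\ge512\,\theta L_j$, and *middle* otherwise.

For a middle round, (A.4) gives $G_j<2^{24}\theta^2\Phi$, so $G_j<m^3g_0$ by (A.7). Assign it the level $p\ge0$ for which $2^pg_0\le G_j<2^{p+1}g_0$. There are at most $1+3\log_2m$ levels.

Set aside the last round of each level. For every other middle round $j$, let $j^+$ be the next round of the same level. Define

$$
z_j=\tilde u_j-\tilde u_{j^+}\ \text{ for these middle rounds},\qquad z_j=\tilde u_j\ \text{ for high rounds}.
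$$

Call such a round *stalled* if

$$
\|z_j\|^2\le G_j/(128\,\theta),\tag{A.8}
$$

and *productive* otherwise. High rounds are stalled, because $\|\tilde u_j\|^2\le2L_j+2\xi^2\le4L_j$.

*Step 3: there are few productive rounds.* Since $\|u_j-u_{j^+}\|^2=L_j-L_{j^+}$, we have $\|z_j\|^2\le2(L_j-L_{j^+})+8\xi^2$. By (A.5), a productive round of level $p$ therefore satisfies

$$
L_j-L_{j^+}\ge G_j/(512\,\theta)\ge2^pg_0/(512\,\theta).
$$

Within a level, the intervals $[j,j^+)$ are disjoint. So the $a$-th productive round of level $p$, counted from the end, has $L_j\ge a2^pg_0/(512\,\theta)$. If that level has $n_p$ productive rounds, then (A.6) and (A.7) give

$$
n_p^3\le\frac{3\cdot2^{26}\,\theta^2\Phi}{2^pg_0}\le\frac{3\cdot2^{35}\,m^3}{2^pK^2}.
$$

Taking cube roots and summing over $p$, there are at most $m/4$ productive rounds.

*Step 4: there are few stalled rounds.* For a stalled round put $\delta_j=(\langle x_i,z_j\rangle)_{i\le N}$. This equals $c_j-c_{j^+}$ or $c_j$. By property 3 and (A.5), $c_j'M_j^{-1}\delta_j\ge G_j/2$. Cauchy–Schwarz then gives

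$$
\delta_j'M_j^{-1}\delta_j\ge G_j/4 .\tag{A.9}
$$

The map $j\mapsto j^+$ is injective, with $j^+>j$ and $G_{j^+}<2G_j$. So (A.1) implies

$$
\sum_{j\ge l,\ j\text{ stalled}}(w'\delta_j)^2/G_j\le12\,w'M_lw .\tag{A.10}
$$

Let $\mathcal E=\{i:D_{ik}<\psi_i/2\}$. Since $k\ge r$, Lemma A.3 gives $|\mathcal E|\le4\theta$. As $z_j$ is orthogonal to $H_j$,

$$
\delta_{ij}^2=\langle v_{ij},z_j\rangle^2\le M_{ij}\|z_j\|^2 .
$$

By (A.8), the coordinates in $\mathcal E$ thus contribute at most $G_j/32$ to the left side of (A.9).

From now on, restrict all vectors and matrices to the coordinates outside $\mathcal E$. There $1/(2\kappa)\le\psi_i/2\le M_{il}\le4$ for every $l$. Decompose

$$
\delta_j/\sqrt{G_j}=\gamma_j+\epsilon_j,\qquad\gamma_j=\Lambda'\langle F,z_j\rangle/\sqrt{G_j},\qquad\epsilon_{ij}=\langle e_i,z_j\rangle/\sqrt{G_j}.
$$

By (A.2) and (A.8), $\epsilon_j'M_l^{-1}\epsilon_j\le1/(64k)$ for every $l$. This has two consequences. First, by the triangle inequality,

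$$
(\gamma_j'M_j^{-1}\gamma_j)^{1/2}\ge(1/4-1/32)^{1/2}-1/8>1/3 .
$$

Second, $\sum_j(w'\epsilon_j)^2\le w'M_lw/64$. Together with (A.10), this gives $\sum_{j\ge l}\gamma_j\gamma_j'\preceq25M_l$, where we set $\gamma_j=0$ for rounds that are not stalled.

The $\gamma_j$ lie in a space of dimension at most $r$. Lemma A.2 with $\bar\kappa=8\kappa$ shows that there are at most $225\,r(1+\log8\kappa)$ stalled rounds.

*Step 5: counting.* Adding up the four kinds of round,

$$
m\le\frac m4+(1+3\log_2m)+\frac m4+225\,r(1+\log8\kappa).
$$

This is false for all $m\ge k_0$ once the absolute constant $C_0$ is large enough. Hence (A.3) cannot hold. $\blacksquare$

**Proof of Theorem 1:** Take $\tilde u_j=u_j$ and $M_{ij}=D_{ij}$. If $D_{ij}=0$, take $M_{ij}=M_{i,j-1}$ instead; in that case $c_{ij}=0$. For $j<l$, equation (1) gives

$$
c_j'M_j^{-1}c_l=N\langle\bar y_j-P_jy,\,u_l\rangle=0,
$$

because $\bar y_j-P_jy\in H_l$. So Proposition A.1 applies with $\xi=\eta=0$. Part (a) is the case $s=0$.

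For part (b), choose $z=P_sy$ and $\alpha$ with $\alpha'x=u_s$. Then $L(\alpha'x+z)=0$ and $|\alpha|^2\le\omega L_s$. Apply the proposition to $\ell$ successive windows of length $m\ge k_0$. Each window ends by round $\ell m$, so it multiplies the excess error by at most $C\tau\omega\ell/m$. With $m=\max\{k_0,\lceil2C\tau\omega\ell\rceil\}$, this gives $L_{\ell m}\le2^{-\ell}$. $\blacksquare$

## B Proof of Theorem 2

Let $H_j$ be the span of $\bar y_0,\dots,\bar y_{j-1}$ from Algorithm 2. It is a random subspace of $\mathcal X$, determined by the blocks before $j$. All norms and projections are population ones. Let $\hat b_{ij}$ be the estimated coefficient of $x_i$ in round $j$. Then $H_{j+1}$ is spanned by $H_j$ and

$$
f_j=\sum_i\hat b_{ij}v_{ij},
$$

where predictors with $D_{ij}=0$ are omitted. We verify the conditions of Proposition A.1. In Steps 1 to 4, fix $j$ and condition on the earlier blocks.

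*Step 1: reduction to simple regressions.* By normality, variables orthogonal to $H_j$ are independent of $H_j$. Let $n'=n-\dim H_j$, so that $n'\ge\max(n/2,10)$. Express the data on these variables in an orthonormal basis of the complement in $\mathbb R^n$ of the data on $H_j$. This yields $n'$ independent copies of the variables. We write the resulting data vectors in bold.

Let $w=y-P_jy$, and let $\mathbf v_i$ be the data vector of $v_{ij}/\sqrt{D_{ij}}$. By the Frisch–Waugh theorem,

$$
\sqrt{D_{ij}}\,\hat b_{ij}=\mathbf v_i'\mathbf w/|\mathbf v_i|^2 .\tag{B.1}
$$

*Step 2: isolating a small subspace.* Let $\mathcal F$ be the span of $w$, the residual factors $F-P_jF$, and those $v_{ij}$ with $D_{ij}<\psi_i/2$. It is orthogonal to $H_j$. By Lemma A.3, its dimension is at most $5\tau k$.

Write $v_{ij}/\sqrt{D_{ij}}=p_i+q_i$, with $p_i\in\mathcal F$ and $q_i$ orthogonal to $\mathcal F$. If $D_{ij}<\psi_i/2$, then $q_i=0$. Otherwise $q_i$ is the residual of $e_i/\sqrt{D_{ij}}$ after projection on $H_j+\mathcal F$. Assumption 1 therefore gives

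$$
E(qq')\preceq2\tau I .\tag{B.2}
$$

The $\mathbf q_i$ are independent of the data on $\mathcal F$.

Let $S_j$ be the sample covariance operator on $\mathcal F$, defined by $\langle a,S_jb\rangle=\mathbf a'\mathbf b/n'$. The expected squared Frobenius norm of $S_j-I$ is $\dim\mathcal F\,(\dim\mathcal F+1)/n'$. Hence the quantity

$$
\xi=\max_{j<k}\|S_j-I\|_{\rm op}+4/n
$$

satisfies $E\xi\le C\tau k^{3/2}/\sqrt n$.

Let $\tilde u_j$ be the projection of $S_jw$ on $\mathcal X$. It is orthogonal to $H_j$. Since $u_j$ is the projection of $w$ on $\mathcal X$, we have $\|\tilde u_j-u_j\|\le\xi$. Moreover,

$$
c_{ij}=\langle x_i,\tilde u_j\rangle=\sqrt{D_{ij}}\,\mathbf p_i'\mathbf w/n' .
$$

*Step 3: the conditional mean of the slopes.* We use a standard identity (Judge and Bock (1978, Appendix B)). If $\mathbf v\sim N(\mathbf p,\sigma^2I_{n'})$ with $\sigma>0$, then

$$
E\frac{\mathbf v}{|\mathbf v|^2}=\frac{\mathbf p}{\mu},\qquad\frac1\mu=\frac1{\sigma^2}\,E\frac1{n'+2J},
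$$

where $J$ is Poisson with mean $\nu/2$ and $\nu=|\mathbf p|^2/\sigma^2$. Jensen's inequality gives $\mu\le|\mathbf p|^2+n'\sigma^2$. The Poisson identity $E[2Jg(J)]=\nu Eg(J+1)$ gives

$$
1=E\frac{n'-2}{n'-2+2J}+E\frac{\nu}{n'+2J}\ge(n'-2+\nu)\,E\frac1{n'+2J},
$$

so $\mu\ge|\mathbf p|^2+(n'-2)\sigma^2$. If $\sigma=0$, both bounds hold with $\mu=|\mathbf p|^2$.

Apply this to (B.1), given the data on $\mathcal F$, with $\sigma^2=\|q_i\|^2=1-\|p_i\|^2$. Call the resulting value $\mu_i$ and set $\hat M_{ij}=D_{ij}\mu_i/n'$. Then the conditional mean of $\hat b_{ij}$ is $c_{ij}/\hat M_{ij}$, and

$$
|\hat M_{ij}/D_{ij}-1|\le\xi\quad\text{for all }i\text{ simultaneously}.\tag{B.3}
$$

*Step 4: the fluctuation of the slopes.* Write

$$
f_j=\sum_i\frac{c_{ij}}{\hat M_{ij}}\,v_{ij}+\zeta_j .
$$

The gradient of $\mathbf v\mapsto\mathbf v'\mathbf w/|\mathbf v|^2$ has length $|\mathbf w|/|\mathbf v|^2$. This function and its gradient are square integrable under any $N(\mathbf p,\sigma^2I_{n'})$ with $\sigma>0$.

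The Gaussian Poincaré inequality states that $\operatorname{Var}g(Z)\le E[\nabla g'\,\Omega\,\nabla g]$ for $Z\sim N(0,\Omega)$. Apply it to linear combinations of the quantities (B.1), viewed as functions of the $\mathbf q_i$. By (B.2), their covariance matrix given the data on $\mathcal F$ is bounded by

$$
2\tau\operatorname{diag}\big(E[\,|\mathbf w|^2/|\mathbf v_i|^4\mid\text{data on }\mathcal F\,]\big).
$$

The Gram matrix of the variables $v_{ij}/\sqrt{D_{ij}}$ has unit diagonal. Taking the trace of the product of the two matrices, and then expectations,

$$
E\|\zeta_j\|^2\le2\tau\sum_iE\frac{|\mathbf w|^2}{|\mathbf v_i|^4}\le\frac{C\tau N}{n}.\tag{B.4}
$$

The last step uses Cauchy–Schwarz with $E|\mathbf w|^4\le Cn'^2$ and $E|\mathbf v_i|^{-8}\le Cn'^{-4}$, which holds for $n'\ge10$.

*Step 5: applying the proposition.* Suppose first that $\xi\le1/(3k)$. Set

$$
M_{ij}=(1+1/k)^{k-j}\hat M_{ij},
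$$

or $M_{ij}=M_{i,j-1}$ if $D_{ij}=0$. We have $(3k+1)/(3k-1)\le1+1/k$ and $(1+1/k)(1-1/(3k))\ge1$. So (B.3) shows that $M_{ij}$ is nonincreasing in $j$ and lies between $D_{ij}$ and $4$.

For $l>j$, the variable $f_j$ belongs to $H_l$ and is therefore orthogonal to $\tilde u_l$. Hence

$$
|c_j'M_j^{-1}c_l|\le|\langle\zeta_j,\tilde u_l\rangle|\le\eta:=2\max_{j<k}\|\zeta_j\| .
$$

Proposition A.1 with $s=0$ gives

$$
L_k\le2L(\alpha'x)+C\left\{\tau|\alpha|^2/k+|\alpha|\sqrt{k\eta}+k\xi\right\}.
$$

This also holds when $\xi>1/(3k)$, because $L_k\le1$.

By (B.4), $E\sqrt\eta\le(E\eta^2)^{1/4}\le C(k\tau N/n)^{1/4}$. Taking expectations and using $n\ge T/(4k)$, we find that $EL_k$ is at most the right side of (3).

Finally, the last regression uses an independent block and at most $k$ Gaussian regressors. It adds at most $k/(n-k-1)\le Ck^2/T$ to the expected error, which is absorbed in the last term of (3). $\blacksquare$

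## C Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3(a):** Put $q=B^2N/T$. We have $(T/N)^{1/8}\le k\le k_0+(T/N)^{1/8}$, so the sample size condition of Theorem 2 holds for large $T$. Also

$$
B/k\le B^{3/4}q^{1/8},\qquad kq^{1/4}\le k_0q^{1/4}+B^{1/4}q^{1/8},\qquad k^3/\sqrt T=O(T^{-1/8}).
$$

The result follows from (3), applied to the pooled coefficient vector. $\blacksquare$

**Proof of Theorem 3(b):** This is a standard Bayes risk argument. Here constants may depend on the sequences $N_T$ and $B_T$.

Pass to a subsequence on which $B^2N/T$ is bounded away from zero, and put $d=\max(1,1/B)$. Since $B$ is bounded, $d^2T/N\le C$. Let $\lambda^2=d/N$, which tends to zero, and let $\psi=1-\lambda^2$. Consider

$$
y=F,\qquad x_i=s_i\lambda F+\sqrt\psi\,\epsilon_i ,
$$

where $F$ and the $\epsilon_i$ are independent standard normal and $s_i=\pm1$. The pooled coefficients are $\alpha_i=s_i\lambda/(\psi+d)$. Thus $|\alpha|^2\le1/d\le B$, and the pooled regression has error $\psi/(\psi+d)$. For large $T$, every such model belongs to $\mathcal P(N,B)$.

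Give the signs independent uniform priors, and denote the new observation by $(y_0,x_0)$. Given the sample, the signs are independent with means $\pi_i=\tanh h_i$, where $h_i=\lambda\sum_ty_tx_{it}/\psi$. As $\lambda^2T\le C$, we have $Eh_i^2\le C\lambda^2T$. Passing to a further subsequence, either $d\to\infty$ or $d$ is bounded.

*Case 1: $d\to\infty$.* Fix $a\in[1,2]$. Given the sample and $y_0=\pm a$, the $x_{0i}$ are independent with densities

$$
p_a(x)\{1\pm\pi_i\tanh(a\lambda x/\psi)\},
$$

where $p_a$ is the equal mixture of $N(a\lambda,\psi)$ and $N(-a\lambda,\psi)$. The Hellinger affinity of these two densities is

$$
\int p_a\sqrt{1-\pi_i^2\tanh^2(a\lambda x/\psi)}\,dx\ge1-C\lambda^2\pi_i^2 .
$$

For large $T$, the affinity of the two joint laws is therefore at least $\exp(-C\lambda^2\sum_i\pi_i^2)$. The expectation of $\lambda^2\sum_i\pi_i^2$ is at most $Cd^2T/N\le C$.

The two error probabilities of any test sum to at least half the squared affinity. By Jensen's inequality, any forecast thus has the wrong sign, with $1\le|y_0|\le2$, with probability bounded away from zero. Its mean squared error is then bounded away from zero, while that of the pooled regression tends to zero.

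*Case 2: $d$ is bounded.* The excess error of a forecast is its mean squared distance from $\alpha'x_0$. This is at least the expected conditional variance of $\alpha'x_0$ given the sample, $x_0$ and $y_0$. Given these, the signs are independent with means $\tanh h_i^*$, where $h_i^*=h_i+\lambda y_0x_{0i}/\psi$. So the excess error is at least

$$
\frac{\lambda^2}{(\psi+d)^2}\sum_{i=1}^NE\big[x_{0i}^2(1-\tanh^2h_i^*)\big].
$$

Each $x_{0i}$ is standard normal and $Eh_i^{*2}\le C$. Each expectation in the sum is therefore bounded away from zero. The whole expression is at least a positive constant times $d/(1+d)^2$, which is bounded away from zero. $\blacksquare$

**Proof of Corollary 1:** A retained observation has at most $N+1$ nonzero canonical correlations with the earlier retained observations. Each is at most $A\rho^h\le A/(NT)$. For large $T$, its mutual information with those observations is therefore at most $(N+1)A^2/(NT)^2$.

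By the chain rule, the Kullback–Leibler divergence of the subsample from an independent sample is at most $T$ times this amount, which tends to zero. By Pinsker's inequality, so does the total variation distance. The subsample has size $T'\ge\lfloor T/h\rfloor$, with $T'\to\infty$ and $B^2N/T'\to0$. Theorem 3(a) and Markov's inequality complete the proof. $\blacksquare$
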